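# On the Complexity of Checking Soundness of Non-Injective Synchronous Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous reduction of a parameterized program is specified by adding global rendezvous points (*sync-points*) to the thread template. For programs with no synchronization of their own, Enea, Farzan and Klumpp decide soundness in polynomial time, provided that every thread trace receives its sync-points in exactly one way. We study the same programs without this injectivity requirement, so that a thread may skip a sync-point or sit out any number of rounds. We show that soundness remains decidable, by characterizing it through finite certificates that combine fixed phases with Lipton's mover pattern. When the instrumented template may repeat an action on several edges, the problem is 2-EXPSPACE-complete. It is EXPSPACE-complete for symmetric commutativity, and PSPACE-complete if threads cannot idle. If each action is simply preceded by an interval of permitted numbers of sync-points, polynomial time suffices.

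## 1 Introduction

Many concurrent programs are easiest to understand as if their threads advanced together, round by round. A *synchronous reduction* keeps only the interleavings of this form. It is *sound* if every other interleaving can be rearranged into one of them by swapping commuting actions. The idea goes back to communication-closed layers [6] and underlies several methods for verifying distributed protocols [5, 9, 11].

Enea, Farzan and Klumpp [7] let the user specify such a reduction by inserting a *sync-point* • into the thread template. For programs without other synchronization, they check soundness in polynomial time. They require the instrumentation to be *injective*: the actions of a thread must determine where it meets sync-points. They remark that their test is still sufficient without injectivity, but no longer necessary.

Injectivity excludes some simple specifications. A thread might join in any round, wait for a later round before continuing, or treat a rendezvous as optional. Here the user says which alignments are acceptable, and the right one may depend on the interleaving. In this paper, we ask: *can soundness still be decided when the placement of sync-points is left open, and at what cost?*

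Decidability is not evident. Soundness now says that for every interleaving, of any number of threads, there exists a compatible choice of unbounded round numbers. No single choice per thread trace need work for all interleavings.

First, we show that an instrumentation is sound exactly if all thread traces, taken one at a time, fit a common finite *timetable* (Theorem 4.6). A timetable resolves each non-commuting pair of actions in one of two ways. It either separates them at a fixed round, as in [7], or serializes the code around them, as in Lipton's rule [12].

Second, we determine the complexity. For programs without synchronization of their own, the results are as follows.

| Instrumentation | Commutativity | Soundness |
|---|---|---|
| injective | arbitrary | in P [7] |
| an interval of sync-points before each action | arbitrary | in P |
| no cycle made of sync-points only | arbitrary | PSPACE-complete |
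| arbitrary | symmetric, or at most $k$ non-commuting pairs for a fixed $k\ge1$ | EXPSPACE-complete |
| arbitrary | arbitrary | 2-EXPSPACE-complete |

Thus semi-commutativity costs a full exponential more than commutativity. Moreover, a smallest counterexample can need doubly exponentially many threads, whereas two suffice in the injective case.

In [7], each action labels at most one edge, as a notational convention. We keep this convention for the original template. The instrumented template may repeat actions, as happens when one unrolls a loop or adds a finite ghost variable. The three lower bounds in the table use this freedom. Without it, our upper bounds still apply and the problem is still NP-hard (Proposition 5.2).

The longer proofs are sketched in the text and given in full in the appendix.

## 2 Programs and Commutativity

We recall the model of [7], restricted to programs without synchronization.

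A *control flow graph* is a finite edge-labelled graph with distinct initial and exit locations. A *run* is a path from the former to the latter, and every location is assumed to lie on a run. The labels of the runs of $G$ form the set $\mathcal T(G)$ of *traces*.

A *parameterized program* $P$ is given by a control flow graph $G$, its *template*, in which each action of a finite set $\Sigma$ labels exactly one edge. An *interleaving* is a shuffle of finitely many traces of $G$, each tagged with its own thread index. The set of interleavings is $\mathcal L(P)$. Occurrences of actions are called *events*.

We fix a commutativity relation $I\subseteq\Sigma^2$, which need not be symmetric. We write $\tau\sqsubseteq_I\tau'$ if $\tau'$ arises from $\tau$ by repeatedly replacing adjacent events $ab$ of different threads, with $(a,b)\in I$, by $ba$.

The pairs in $C=\Sigma^2\setminus I$ are *conflicts*, and $k=|C|$. The conflict $(a,b)$ has *source* $a$ and *target* $b$. Two events $e,f$ form a *conflicting pair* of $\tau$ if $e$ precedes $f$ and their actions, in this order, form a conflict.

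**Observation 2.1.** *We have $\tau\sqsubseteq_I\tau'$ if and only if $\tau'$ is a permutation of $\tau$ that preserves the order within each thread and the order of each conflicting pair of $\tau$.*

Indeed, swaps preserve these orders. Conversely, bubble sort turns $\tau$ into $\tau'$ and swaps only pairs that $\tau'$ inverts.

## 3 Sync-Points without Injectivity

**Definition 3.1.** An *instrumentation* of $P$ is a control flow graph $G'$ over $\Sigma\cup\{\bullet\}$ such that erasing • maps $\mathcal T(G')$ onto $\mathcal T(G)$. It is *injective* if this map is injective. A location is *idle* if it lies on a cycle of •-edges, and $G'$ is *idle-free* if it has no idle location.

A *run for* $w\in\mathcal T(G)$ is a run of $G'$ with action sequence $w$. The *phase* $\varphi(j)$ of its $j$-th event is the number of sync-points before that event. We call $\varphi$ a *timing* of $w$.

In the semantics of [7], all running threads pass each sync-point together, and terminated threads drop out. Hence the reduced language $\mathcal L(P\lhd_\bullet G')$ consists of those $\tau\in\mathcal L(P)$ whose threads have timings under which phases never decrease along $\tau$. The instrumentation is *sound* if every $\tau\in\mathcal L(P)$ has some $\tau'\in\mathcal L(P\lhd_\bullet G')$ with $\tau\sqsubseteq_I\tau'$. The *soundness problem* takes $G$, $G'$ and $I$ as input.

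**Definition 3.2.** A *schedule* of an interleaving is a choice of a timing for each thread such that $\varphi(e)\le\varphi(f)$ for every conflicting pair $e,f$.

**Lemma 3.3.** *An instrumentation is sound if and only if every interleaving has a schedule.*

*Proof.* If $\tau\sqsubseteq_I\tau'\in\mathcal L(P\lhd_\bullet G')$, the timings for $\tau'$ form a schedule of $\tau$. Conversely, given a schedule, sort $\tau$ stably by phase and apply Observation 2.1. ∎

**Example 3.4.** Let $ab$ be the only trace and $(b,a)$ the only conflict. The instrumentation $\bullet^*a\bullet b$ describes a pipeline that threads may enter in any round.

It is sound. If a thread's $a$ is the $t$-th event of the interleaving, let the thread use phases $2t$ and $2t+1$. When its $b$ precedes another $a$, at position $t'$, we have $t<t'$ and so $2t+1\le 2t'$.

By contrast, every injective instrumentation with a sync-point between $a$ and $b$ is unsound, since two threads running one after the other have no schedule.

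## 4 Deciding Soundness

We first define the certificates, then show that every sound instrumentation has one of bounded size, and finally give the algorithm.

We assume $k\ge1$, since every instrumentation is sound otherwise. We extend $G'$ by a •-edge from its exit to a new exit location with a •-loop. This changes no timing, and "idle-free" always refers to the graph before the extension.

Let $n$ be the number of locations of the extended graph, and let $p=n!$. Each idle location $z$ lies on a •-cycle of some length $\ell(z)\le n$. At a visit of $z$, we can insert into a run any multiple of $\ell(z)$ sync-points, and in particular any multiple of $p$.

### 4.1 Timetables

A timetable divides the phases into a few *epochs*, which should be pictured as arbitrarily far apart. A thread must idle to get from one epoch to the next.

**Definition 4.1.** A *timetable* $T$ has epochs $0,\dots,h$, where $h\le k$. Each epoch is *clocked* or *serial*, and epoch $0$ is clocked. Each conflict $c$ is assigned an epoch and, if that epoch is clocked, a *date* $\theta(c)\in\mathbb N$. The *width* of $T$ is its largest date, or $0$ if there is none.

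The sources and targets of an epoch are those of its conflicts, and we use the same terms for events with these actions. A timetable is *balanced* if each epoch has the same sources as targets.

**Definition 4.2.** Consider a run $\pi=\pi_0\cdots\pi_h$ for $w$, cut at idle locations into possibly empty paths, and integer multiples $s_0=0,s_1,\dots,s_h$ of $p$, called *shifts*. An event $e$ of $\pi_i$ has epoch $i$ and date $\varphi(e)+s_i$. The trace $w$ *fits* $T$ if the run, cuts and shifts can be chosen so that:

- **(T1)** Sources of epoch $i$ occur in epochs $\le i$, and targets of epoch $i$ occur in epochs $\ge i$.
- **(T2)** If $c$ belongs to a clocked epoch $i$, then within $\pi_i$ its source occurs only at dates $\le\theta(c)$, and its target only at dates $\ge\theta(c)$.
- **(T3)** Between a source of a serial epoch $i$ and any later target of an epoch $\ge i$, the run visits an idle location.

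Condition (T3) is Lipton's pattern. Between two opportunities to idle, the targets of a serial epoch precede its sources, and at most one event is both. In Example 3.4, the trace fits the timetable that puts $(b,a)$ in a serial epoch $1$.

**Proposition 4.3.** *If all traces of $G$ fit one timetable, then $G'$ is sound.*

*Proof (sketch).* Insert sync-points to move the epochs far apart. In a clocked epoch, the dates align the threads. In a serial epoch, cut each run at its idle locations, and order the pieces by the position of their thread's most recent target in the interleaving. See Appendix A.1. ∎

### 4.2 Extracting a Timetable

For the converse, we schedule one interleaving that contains each of finitely many traces in all relative positions. Ramsey's theorem then finds a regular part of the schedule.

**Lemma 4.4.** *Let $G'$ be sound, and let $F$ be a set of traces of length at most $m$, where $m\ge1$. Put $\Lambda=n(m+1)+3$ and $U=(m+1)\Lambda$. There are a partition of $C$ into non-empty classes $C_1,\dots,C_u$ and functions $f_1,\dots,f_u:\{0,\dots,U\}\to\mathbb N$ such that:*

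1. *Each $f_i$ is constant or strictly increasing, and $f_i(U)<f_{i+1}(0)$ for $i<u$.*
2. *Each $w\in F$ has a timing with $\varphi(j)\le f_i(j\Lambda+1)$ whenever $w_j$ is a source of $C_i$, and $\varphi(j)\ge f_i(j\Lambda-2)$ whenever $w_j$ is a target of $C_i$.*
3. *If $(a,b)$ and $(b,a)$ are both conflicts, they lie in the same class.*

The proof is in Appendix A.2. Increasing functions will become serial epochs, and groups of nearby constants will become clocked epochs.

The difficulty is that the constants depend on $F$. To place two distant constants in different epochs, we must know that a run crosses the distance by idling, rather than by executing many actions. We therefore bound the number of actions that could be used in this way.

Position $j$ of a trace is *pinned* by $T$ if there is a clocked epoch $i$ such that a source of $i$ occurs at a position $\ge j$, and either $i=0$ or a target of $i$ occurs at a position $\le j$. All other positions are *loose*. Put $E=n^5(k+1)^3$.

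**Lemma 4.5.** *Let $H\ge\operatorname{width}(T)+p$, or let $T$ be balanced and $H=0$. A shortest trace that does not fit $T$ has at most $2|\Sigma|n(H+2)^E$ loose positions.*

*Proof (sketch).* On a loose stretch, passing more sync-points does no harm, provided that a certain residue is preserved. So it suffices to record the largest achievable number for each residue, capped at $H$, instead of the set of all achievable numbers. A pumping argument on these records gives the bound. See Appendix A.3. ∎

Let $L(B)=2|\Sigma|n(H+2)^E$, where $H=0$ if $I$ is symmetric and $H=2p+kB$ otherwise. Define the non-decreasing sequence
$$B_0=0,\qquad B_{j+1}=n\,(L(B_j)+1).$$
Let $\mathbb T_j$ be the finite set of timetables of width at most $p+kB_j$, restricted to balanced ones if $I$ is symmetric.

**Theorem 4.6.** *An instrumentation of a program without synchronization is sound if and only if all traces of $G$ fit one timetable. This timetable can be chosen in $\mathbb T_k$.*

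*Proof (sketch).* Suppose that each $T\in\mathbb T_k$ has a shortest trace $w_T$ that does not fit it. Apply Lemma 4.4 to all these traces. For some $j\le k$, every gap between consecutive constants is at most $B_j$ or larger than $B_{j+1}$. Separating epochs at the large gaps and around the increasing functions gives some $T\in\mathbb T_j$. By Lemma 4.5, the run for $w_T$ idles in every large gap, and so $w_T$ fits $T$ after all. See Appendix A.4. ∎

### 4.3 The Decision Procedure

**Algorithm 4.7.** For each $T\in\mathbb T_k$:

- *Step 1:* Construct a nondeterministic finite automaton (NFA) for the traces that fit $T$.
- *Step 2:* Test whether it accepts all of $\mathcal T(G)$.

Answer "sound" if and only if one of the tests succeeds.

**Theorem 4.8.** *For programs without synchronization, soundness of instrumentations is in 2-EXPSPACE. It is in EXPSPACE if $I$ is symmetric or $k$ is bounded by a constant, and in PSPACE for idle-free instrumentations.*

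*Proof (sketch).* Algorithm 4.7 uses space polynomial in the input size, $p$ and $B_k$. The number $B_k$ is at most doubly exponential, and at most singly exponential for symmetric $I$ or bounded $k$. An idle-free instrumentation needs only one epoch, of polynomial width. See Appendix A.5. ∎

## 5 On Intervals of Sync-Points

Optional and repeatable sync-points alone do not make the problem hard. An *interval instrumentation* is given by bounds $\mathrm{lo}(a)\le\mathrm{hi}(a)$ for each action $a$, with $\mathrm{lo}(a)\in\mathbb N$ and $\mathrm{hi}(a)\in\mathbb N\cup\{\infty\}$. Before each execution of $a$, the thread passes any number of sync-points within these bounds. This class includes Example 3.4 and the insertion of sync-points at locations described in [7].

Define a weighted graph $Z$ with vertices $a^+,a^-$ for $a\in\Sigma$, and an origin $o=o^+=o^-$.

- Suppose that $b$ can directly follow $a$ in $G$, or that $a=o$ and $b$ can be the first action. Add a *forward* edge $a^+\to b^+$ of weight $\mathrm{lo}(b)$. If $\mathrm{hi}(b)$ is finite, also add a *backward* edge $b^-\to a^-$ of weight $-\mathrm{hi}(b)$.
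- For each conflict $(a,b)$, add four *conflict* edges $a^\pm\to b^\pm$ of weight $0$.

**Theorem 5.1.** *An interval instrumentation of a program without synchronization is unsound if and only if some strongly connected component of $Z$ contains both a backward edge and a cycle of positive weight. Hence its soundness is decidable in polynomial time.*

*Proof (sketch).* The schedules of an interleaving are the solutions of a system of difference constraints. A positive cycle of this system projects to $Z$. Conversely, a closed walk in $Z$ can be realized with fresh threads, provided that a backward edge lets it return to an earlier point of the interleaving. See Appendix B. ∎

The restriction to intervals matters.

**Proposition 5.2.** *Soundness is NP-hard, even with one conflict and with every action labelling only one edge of $G'$.*

*Proof.* We use the prime encoding of [14]. Given a 3-CNF formula, let a number $N$ make the $v$-th variable true if and only if the $v$-th prime divides $N$. The set $S_i$ of numbers that satisfy clause $i$ is periodic, with polynomial period.

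Take the traces $g_ie^*$ and the conflict $(e,e)$, and instrument the traces as $g_i\bullet^{N+1}e^*$ for $N\in S_i$. If the $S_i$ have a common element, all $e$-events can share a phase. Conversely, run one thread $g_iee$ per clause, with all first $e$-events before all second ones. A schedule gives them all the same phase, so the $S_i$ have a common element. ∎

## 6 Hardness of the Soundness Problem

We now match the bounds of Theorem 4.8. Our templates are unions of branches, which share actions only where indicated.

**Probes.** A *probe* is a branch with the traces $g\,w\,g'e$, for $w\in\Gamma^*$, where $(e,e)$ is a conflict. We instrument it by replacing the loop over $\Gamma$ with an NFA over $\Gamma\cup\{\bullet\}$. Let $S(w)$ be the non-empty set of phases in which $e$ can then occur after $gwg'$. The probe *admits* $N$ if $N\in S(w)$ for all $w$.

**Lemma 6.1.** *If a probe admits no number below $D\ge1$, there is an interleaving in which every schedule gives some $e$-event a phase of at least $D$.*

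*Proof.* For $N=0,\dots,D-1$ in turn, run a complete thread on a word $w_N$ with $N\notin S(w_N)$. The phases of the $e$-events cannot decrease. By induction, the thread for $w_N$ executes $e$ in a phase greater than $N$. ∎

A *machine* is a halting deterministic Turing machine with one right-infinite tape, which is initially blank.

**Lemma 6.2.** *From a machine $M$, one can compute in polynomial time a probe that admits $N$ if and only if $M$ rejects and visits fewer than $N$ cells. Each set $S(w)$ omits at most one number $N\ge2$.*

*Proof (sketch).* As in [13], the automaton looks for an error in an encoded accepting computation. It compares two positions and passes one sync-point per letter between them. The phase of $e$ thus measures their distance. See Appendix C.1. ∎

**Theorem 6.3.** *For programs without synchronization and with a single conflict $(e,e)$, soundness is EXPSPACE-hard. It is PSPACE-hard if, in addition, the instrumentation is idle-free.*

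*Proof.* It is EXPSPACE-hard to decide whether a machine that visits fewer than $2^s$ cells rejects, with $s$ given in unary. Let $D\ge2^s$ be the product of the first $s$ primes. Take the probe of the machine, and add a branch $d\,1^*d'e$ that ends in the same action $e$.

On the trace $d\,1^td'e$, allow any number of sync-points up to $t$ before $e$. If $t$ is not a positive multiple of $D$, allow any number at all. This needs polynomially many locations, since the automaton can guess a prime that does not divide $t$.

If the machine rejects, every thread can execute $e$ in phase $D$, so the instrumentation is sound. If it accepts, the probe admits nothing. Use Lemma 6.1 to force an $e$-event beyond phase $D$, and then run $d\,1^Dd'e$. This interleaving has no schedule.

For the second claim, we reduce from NFA universality, which is PSPACE-hard [13]. Given an NFA $A$, take an idle-free probe with $S(w)=\{0,1\}$ if $A$ accepts $w$, and $S(w)=\{1\}$ otherwise. Add a branch $de$ without sync-points. If $A$ is universal, all events can have phase $0$. If $A$ rejects $w$, then $gwg'e$ followed by $de$ has no schedule. ∎

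**Longer rulers.** In the proof above, the trace $d\,1^Dd'e$ acts as a ruler. It cannot idle, so it bounds the phase of $e$, and its length makes this bound large. With asymmetric conflicts, we can build a ruler of doubly exponential length.

Fix $r\ge1$, and let $\kappa_0=1$ and $\kappa_{j+1}=\kappa_j(\kappa_j+1)$. Then $\kappa_r\ge2^{2^{r-1}}$. An *atom*, or *$0$-block*, is a string of $r$ bits, numbered $0,\dots,r-1$. For $j<r$, a *$(j+1)$-block* is a word
$$y_1\,\#_j\,y_2\,\#_j\cdots\#_j\,y_t$$
made of $j$-blocks $y_i$, in which bit $j$ is $0$ in all atoms of $y_1$ and is $1$ in all atoms of $y_t$.

The *$j$-load* of two neighbours $y_i,y_{i+1}$ is the number of atoms of $y_i$ whose bit $j$ is $0$, plus the number of atoms of $y_{i+1}$ whose bit $j$ is $1$. A block is *light* if, for all $j$, every $j$-load in it is at most $\kappa_j+1$.

**Lemma 6.4.** *For $j\le r$, light $j$-blocks exist, and the least number of atoms in one is $\kappa_j$.*

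*Proof.* The case $j=0$ is clear. In a light $(j+1)$-block, let $z_i$ count the atoms of $y_i$ whose bit $j$ is $0$. By induction, each $y_i$ has at least $\kappa_j$ atoms. The load bound gives $z_i+(\kappa_j-z_{i+1})\le\kappa_j+1$, that is, $z_{i+1}\ge z_i-1$. Since $z_1\ge\kappa_j$ and $z_t=0$, we get $t\ge\kappa_j+1$. So there are at least $\kappa_{j+1}$ atoms.

To attain this number, take $\kappa_j+1$ copies of a smallest light $j$-block. In the $i$-th copy, let bit $j$ be $1$ in exactly $i-1$ atoms. The copies remain light $j$-blocks, and every $j$-load equals $\kappa_j+1$. ∎

Lightness imposes only upper bounds on counts, so a violation is witnessed by passing *at least* a certain number of sync-points. An asymmetric conflict tests exactly this.

**Theorem 6.5.** *For programs without synchronization, soundness of instrumentations is 2-EXPSPACE-complete.*

*Proof (sketch).* For each $j<r$, a probe forces an action $e_j$ to phase $\kappa_j+2$. A last probe, with action $e_r$, encodes the given machine. A ruler branch reads a word and then executes $a_0\cdots a_r$, with conflicts $(e_j,a_j)$. It can delay $a_r$ arbitrarily, while keeping each earlier $a_j$ late enough, only if its word is not a light $r$-block. So the phase of $e_r$ is bounded, and by Lemma 6.4 the bound is doubly exponential. See Appendix C.2. ∎

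The same construction shows how large counterexamples can be.

**Corollary 6.6.** *For each $r\ge1$, there is an unsound instance of size polynomial in $r$ in which every interleaving of at most $2^{2^{r-1}}$ threads has a schedule.*

## 7 Related Work

The closest work is that of Enea, Farzan and Klumpp [7], from which we take the model and the notion of soundness. It decides the injective case, gives a sufficient condition for the non-injective case, and proves hardness in the presence of locks. We know of no earlier decision procedure or lower bound for non-injective instrumentations of programs without synchronization.

The methods of [5, 9, 11] establish sufficient conditions for synchronous reductions, and the pattern in (T3) is due to Lipton [12]. Work on phaser programs [8] and round-based algorithms [3] also faces unboundedly many threads and rounds. It verifies properties of a given program, and does not ask whether all interleavings can be assigned rounds.

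Theorem 4.6 turns soundness into the question of whether some parameter values make an automaton accept every trace. For one-counter nets, two questions of this kind are undecidable [1]. Those counters can decrease, while phases cannot.

Several of our techniques have precedents. Ramsey's theorem is used to regularize functions and solutions of infinite constraint systems in [4, 10]. Recording extremal weights up to a cap is familiar from threshold problems for weighted automata [2]. Lemma 6.2 adapts the invalid-computation technique of Meyer and Stockmeyer [13].

## 8 Conclusion

For programs without synchronization, injectivity is not needed to decide whether a synchronous reduction is sound. However freely sync-points may be placed, soundness can always be explained by fixed phases and Lipton-style serialization. Finding this explanation is expensive in general. Interval annotations already express optional and repeatable sync-points, and they can be checked in polynomial time.

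One case remains unclassified. If every action labels a single edge of the instrumentation, but the sets of permitted delays are not intervals, we have shown only NP-hardness and the upper bounds of Theorem 4.8.

## References

1. S. Almagor, U. Boker, P. Hofman, P. Totzke. Parametrized universality problems for one-counter nets. CONCUR 2020. arXiv:2005.03435.
2. S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? ATVA 2011.
3. N. Bertrand, P. Ghorpade, S. Rubin. Parameterized verification of asynchronous round-based distributed algorithms via reduction to finite-counter systems. arXiv:2606.27867, 2026.
4. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. J. Symb. Log. 78(4), 2013.
5. A. Damian, C. Drăgoi, A. Militaru, J. Widder. Communication-closed asynchronous protocols. CAV 2019.
6. T. Elrad, N. Francez. Decomposition of distributed programs into communication-closed layers. Sci. Comput. Program. 2(3), 1982.
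7. C. Enea, A. Farzan, D. Klumpp. On the complexity of checking soundness of natural reductions (extended version). arXiv:2605.13780, 2026.
8. Z. Ganjei, A. Rezine, L. Henrio, P. Eles, Z. Peng. On reachability in parameterized phaser programs. TACAS 2019. arXiv:1811.07142.
9. K. von Gleissenthall, R. G. Kici, A. Bakst, D. Stefan, R. Jhala. Pretend synchrony: synchronous verification of asynchronous distributed programs. POPL 2019.
10. B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. LICS 2015.
11. B. Kragl, C. Enea, T. A. Henzinger, S. O. Mutluergil, S. Qadeer. Inductive sequentialization of asynchronous programs. PLDI 2020.
12. R. J. Lipton. Reduction: a method of proving properties of parallel programs. Commun. ACM 18(12), 1975.
13. A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. SWAT 1972.
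14. L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.

## A Proofs for Section 4

### A.1 Proof of Proposition 4.3

Let $\tau$ be an interleaving, and write $\mathrm{pos}(e)\in\{1,\dots,|\tau|\}$ for the position of an event. Choose a fit for each thread. Let $Q$ be a multiple of $p$ that exceeds $\varphi(e)+|s|$ for all events $e$ and all chosen shifts $s$. Put $R=(|\tau|+2)Q$.

We divide each run into *pieces* and give each piece a *delay*.

- If epoch $i$ is clocked, $\pi_i$ is one piece, with delay $iR+s_i$.
- If epoch $i$ is serial, cut $\pi_i$ at every visit of an idle location. The *stamp* $\sigma$ of a piece is the position in $\tau$ of the last target of epoch $i$ that the thread executes up to the end of the piece, or $0$ if there is none. The delay is $iR+\sigma Q$.

Let $\psi(e)$ be $\varphi(e)$ plus the delay of the piece containing $e$. In epoch $i$, all delays and all values of $\psi$ lie strictly between $iR-Q$ and $(i+1)R-Q$. Along a run, the delays are therefore non-decreasing multiples of $p$, starting with $0$. Inserting their differences at the cuts shows that $\psi$ is a timing for each thread.

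Let $e,f$ be a conflicting pair whose conflict $c$ belongs to epoch $i$. By (T1), $e$ lies in an epoch $\le i$ and $f$ in an epoch $\ge i$. If their epochs differ, then $\psi(e)<\psi(f)$. So let both lie in epoch $i$.

If $i$ is clocked, (T2) gives $\psi(e)\le iR+\theta(c)\le\psi(f)$.

If $i$ is serial, (T3) says that no target of $i$ follows $e$ within its piece. The stamps of the two pieces thus satisfy
$$\sigma_e\le\mathrm{pos}(e)<\mathrm{pos}(f)\le\sigma_f.$$
Hence $\psi(e)<iR+(\sigma_e+1)Q\le\psi(f)$. So $\psi$ is a schedule. ∎

### A.2 Proof of Lemma 4.4

For large $N$, form an interleaving $\tau_1\cdots\tau_N$ as follows. For every $w\in F$ and all $1\le x_1<\dots<x_{|w|}\le N$, one thread executes $w$, with its $j$-th action in $\tau_{x_j}$. Add further complete threads to each $\tau_x$, so that every action occurs in it. Fix a schedule.

For $c=(a,b)$, let $\chi_c(x)$ be the largest phase of an $a$-event in $\tau_1\cdots\tau_x$. This function is non-decreasing. Every $b$-event in $\tau_y$ has phase at least $\chi_c(x)$ for all $x<y$.

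Colour each pair $x<y$ by the outcomes ($<$, $=$ or $>$) of comparing $\chi_c(x)$ with $\chi_{c'}(y)$, for all $c,c'\in C$. The number of colours does not depend on $N$. For large enough $N$, Ramsey's theorem gives a set $Y=\{y_0<\dots<y_U\}$ whose pairs all have the same colour.

Write $c\preceq c'$ if $\chi_c(x)\le\chi_{c'}(y)$ for one, and hence every, pair $x<y$ in $Y$. This relation is reflexive. It is transitive, as one sees from three points of $Y$. It is also total: if $c\not\preceq c'$, then
$$\chi_{c'}(x)\le\chi_{c'}(y)<\chi_c(x)\le\chi_c(y).$$
Let $C_1,\dots,C_u$ be its equivalence classes in increasing order. Choose $c_i\in C_i$, and put $f_i(t)=\chi_{c_i}(y_t)$.

1. As all pairs have one colour, $f_i$ is constant or strictly increasing. Applying $c_{i+1}\not\preceq c_i$ to $y_0<y_U$ gives $f_{i+1}(0)>f_i(U)$.
2. Take the thread that executes $w$ in the blocks numbered $y_\Lambda,y_{2\Lambda},\dots$, and let $c\in C_i$. If $w_j$ is the source of $c$, then $\varphi(j)\le\chi_c(y_{j\Lambda})\le f_i(j\Lambda+1)$. If it is the target, then $\varphi(j)\ge\chi_c(y_{j\Lambda-1})\ge f_i(j\Lambda-2)$.
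3. For $x<y$, any $b$-event in $\tau_y$ has a phase between $\chi_{(a,b)}(x)$ and $\chi_{(b,a)}(y)$. So $(a,b)\preceq(b,a)$, and the reverse holds by symmetry. ∎

### A.3 Proof of Lemma 4.5

**An automaton for (T3).** Extend each location of $G'$ with the least serial epoch of which a source has been executed since the last idle location, or $\infty$ if there is none. While the stored value is $i$, forbid targets of epochs $\ge i$. The resulting automaton $A_T$ has at most $n(k+1)$ states, and its runs are exactly the runs of $G'$ that satisfy (T3). At idle locations the stored value is $\infty$, so •-cycles can still be inserted.

**Profiles.** The *profile* of $v\in\Sigma^*$ has one entry for each triple $q,z,q'$ of states of $A_T$, each modulus $\ell\le n$, and each residue modulo $\ell$. Consider the paths from $q$ via $z$ to $q'$ with action sequence $v$ whose number $x$ of sync-points has this residue. The entry is the maximum of $\min(x,H)$ over these paths, or $-\infty$ if there are none.

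There are at most $(H+2)^E$ profiles. The profile of a concatenation is determined by the profiles of its two factors, because
$$\min(x+y,H)=\min\bigl(\min(x,H)+\min(y,H),\,H\bigr).$$

**Shortening.** Let $w$ be a shortest trace that does not fit $T$. Mark the first and last occurrence of each action. The at most $2|\Sigma|$ marked positions separate fewer than $2|\Sigma|$ unmarked *segments*. Every action of a segment also occurs before and after the segment. So the positions of a segment are all pinned or all loose.

It suffices to show that each loose segment $v$ is shorter than $n(H+2)^E$. Suppose not, and fix a run of $G'$ for $w$. Two distinct prefixes of $v$ then have the same profile and end at the same location of this run. Delete the factor between them. This yields a segment $v'$ with the profile of $v$, and a shorter trace $w'$, which fits $T$ by minimality. We turn a fit of $w'$ into a fit of $w$, which is a contradiction.

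Let $\rho'$ be the part of the fitting run strictly between the two marked events around $v'$, viewed as a path of $A_T$. Let $x$ be its number of sync-points. For any state $z$ on $\rho'$ and any $\ell\le n$, equality of profiles gives a path $\rho$ for $v$ via $z$, with the same endpoints, whose number $y$ of sync-points satisfies
$$y\equiv x\pmod\ell,\qquad y\ge\min(x,H).$$
Substituting $\rho$ for $\rho'$ gives a run for $w$ that satisfies (T3).

The pair (epoch, date) is lexicographically non-decreasing along a run. So it is enough to ensure (T1) and (T2) for the marked events. As $v$ is loose, one of the following cases applies.

*Case 1: a cut lies on $\rho'$, possibly at an endpoint.* Let $z$ be the state at such a cut, and choose $\rho$ via $z$ for the modulus $\ell(z)$. Insert cycles at $z$ until $y\equiv x\pmod p$. Move all cuts that lay on $\rho'$ to this visit of $z$. Subtract $y-x$ from the shifts of all epochs that begin at or after these cuts. Every marked event keeps its epoch and its date.

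*Case 2: $\rho'$ lies inside $\pi_i$ and meets no cut, and either $i$ is serial or no source of $i$ occurs in or after $v$.* If $i=h$, substitute any $\rho$ as above. Otherwise, let $z$ be the cut that ends $\pi_i$, and substitute a path $\rho$ for the modulus $\ell(z)$. Insert cycles at $z$ until the total change in the number of sync-points is a multiple of $p$, and subtract this change from $s_{i+1},\dots,s_h$.

All marked events keep their epochs. Only those of $\pi_i$ after $\rho$ change their dates, by $y-x$. If $i$ is serial or $T$ is balanced, (T2) does not constrain these events. Otherwise it imposes only lower bounds on them, each at most $\operatorname{width}(T)$.

In that situation, let $t$ be the date at which $\rho'$ starts. We may choose the fit of $w'$ so that $t\ge-p$. Indeed, if $t<-p$, then $i\ne0$, and adding $p$ to $s_i$ preserves the fit, because all sources of $i$ in $\pi_i$ keep negative dates. Now, if $y\ge x$, the affected dates do not decrease. If $y\ge H$, they are at least $H-p\ge\operatorname{width}(T)$. Either way, (T2) holds.

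*Case 3: $\rho'$ lies inside $\pi_i$ and meets no cut, $i\ne0$ is clocked, and no target of $i$ occurs in or before $v$.* Let $z$ be the cut at which $\pi_i$ begins, and substitute a path $\rho$ for the modulus $\ell(z)$. Insert cycles at $z$ until the total change is a multiple of $p$, and subtract it from $s_i,\dots,s_h$.

All marked events keep their epochs. Only those of $\pi_i$ before $\rho$ change their dates, by $x-y$. If $T$ is balanced, (T2) does not constrain them. Otherwise it imposes only upper bounds on them, each at least $0$.

In that situation, let $t$ be the date at which $\rho'$ ends. We may assume $t\le\operatorname{width}(T)+p$. Otherwise, subtracting $p$ from $s_i$ preserves the fit of $w'$, because all targets of $i$ in $\pi_i$ keep dates above the width. Now, if $y\ge x$, the affected dates do not increase. If $y\ge H$, they are at most $t-H\le0$. Again, (T2) holds. ∎

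### A.4 Proof of Theorem 4.6

One direction is Proposition 4.3. For the other, let $G'$ be sound, and suppose that every $T\in\mathbb T_k$ has a shortest trace $w_T$ that does not fit it. Apply Lemma 4.4 to the finite set of these traces. Add the class $C_0=\emptyset$ with the constant function $f_0=0$. We identify constant functions with their values.

**The timetable.** A *gap* is a difference $f_i-f_{i-1}$ in which both functions are constant. There are at most $k$ gaps. So one of the $k+1$ disjoint intervals $(B_j,B_{j+1}]$, for $0\le j\le k$, contains no gap. Fix such a $j$.

Group $C_0,\dots,C_u$ into consecutive epochs, putting $C_{i-1}$ and $C_i$ together exactly if both functions are constant and their gap is at most $B_j$. An epoch that consists of a class with an increasing function is serial and gets shift $0$. The other epochs are clocked.

A clocked epoch with least constant $\alpha$ gets the shift $s=-p\lfloor\alpha/p\rfloor$. Each conflict of a class $C_i$ in that epoch gets the date $f_i+s$. Epoch $0$ has shift $0$, and the width is at most $p+kB_j$. If $I$ is symmetric, the timetable is balanced by Lemma 4.4(3). We have thus defined some $T\in\mathbb T_j\subseteq\mathbb T_k$, and we show that $w_T$ fits it.

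**The cuts.** Take a run $\pi$ for $w_T$ with the timing from Lemma 4.4, extended by sufficiently many final sync-points. We use the following fact.

> (∗) If at most $t$ events have a phase strictly between $\lambda$ and $\lambda'$, and $\lambda'-\lambda\ge n(t+1)$, then $\pi$ visits an idle location on the stretch from its $(\lambda+1)$-th to its $\lambda'$-th sync-point.

Indeed, this stretch contains $n$ consecutive •-edges, and these repeat a location.

Whenever $C_{i-1}$ and $C_i$ lie in different epochs, define a *window*
$$(\lambda,\lambda')=\begin{cases}
\bigl(f_{i-1}(m\Lambda+1),\,f_{i-1}(U)\bigr)&\text{if $f_{i-1}$ is increasing,}\\
\bigl(f_i(0),\,f_i(\Lambda-2)\bigr)&\text{if only $f_i$ is increasing,}\\
\bigl(f_{i-1},\,f_i\bigr)&\text{if both are constant.}
\end{cases}$$
These open intervals are disjoint and ordered by $i$. By Lemma 4.4, sources of $C_0,\dots,C_{i-1}$ have phases $\le\lambda$, and targets of $C_i,\dots,C_u$ have phases $\ge\lambda'$.

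A window of the first two kinds has length at least $\Lambda-2\ge n(m+1)$, so (∗) applies.

A window of the third kind has length greater than $B_{j+1}=n(L(B_j)+1)$. The phase of a pinned event lies between the least and the greatest constant of one clocked epoch, so it is not inside this window. By Lemma 4.5, at most $L(B_j)$ events are loose. Hence (∗) applies again.

Cut $\pi$ at one idle location in each window, and use the shifts defined above.

**The conditions.** The placement of the cuts gives (T1), and Lemma 4.4(2) gives (T2).

For (T3), let position $t$ hold a source of a serial epoch, with class $C_i$. Let position $t'>t$ hold a target of the same or a later epoch. If that epoch is later, a cut separates the two events, by (T1). If it is the same, then
$$\varphi(t')-\varphi(t)\ge f_i(t'\Lambda-2)-f_i(t\Lambda+1)\ge\Lambda-3=n(m+1),$$
and (∗) gives an idle location between them.

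So $w_T$ fits $T$, a contradiction. ∎

### A.5 Proof of Theorem 4.8

Algorithm 4.7 is correct by Theorem 4.6.

The NFA of Step 1 simulates $A_T$ from Appendix A.3, with •-edges as silent moves. It also stores the current epoch and an abstract date. The abstract date is either an exact value in $\{0,\dots,\operatorname{width}(T)\}$, or one of the labels *below* and *above* together with a residue modulo $p$. Initially, the epoch and the date are $0$.

A sync-point advances the date. From *below* with residue $p-1$, the automaton guesses whether the date becomes $0$ or stays negative. At an idle location, it may enter the next epoch and choose any abstract date with the same residue. It checks (T1) and (T2) on each action, and accepts at the exit in epoch $h$.

Every choice of shifts induces such a computation. Conversely, the abstract dates within an epoch are induced by some shift, which is taken sufficiently negative if they always stay *below*. So the NFA accepts exactly the traces that fit $T$.

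NFA inclusion is decidable in space polynomial in the automata. The algorithm therefore uses space polynomial in the input size, $p$ and $B_k$. Since $\log p\le n\log n$, there is a polynomial $q$ in the input size with
$$\log(B_{j+1}+2)\le q\cdot\log(B_j+2).$$
Hence $B_k\le2^{q^k}$. This is doubly exponential, as $k\le|\Sigma|^2$, and singly exponential for bounded $k$. For symmetric $I$, the function $L$ is constant, so $B_k=B_1\le2^q$.

Finally, let $G'$ be idle-free and sound. Each action occurs in a trace of length at most $2n$, and every timing of such a trace has phases at most $2n^2$. Apply Lemma 4.4 to any finite set $F$ that includes these traces, with $m\ge2n$. Every class has a target, so $f_i(\Lambda-2)\le2n^2<\Lambda-2$. Thus every $f_i$ is a constant of at most $2n^2$.

So all of $F$ fits a timetable with a single epoch and width at most $2n^2$. There are finitely many such timetables. If each failed on some trace, we could add those traces to $F$. Hence all traces fit one of them, and by Proposition 4.3 it suffices to test these timetables. For each, the NFA only counts sync-points up to $2n^2+1$, so polynomial space suffices. ∎

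## B Proof of Theorem 5.1

The stated condition holds if and only if $Z$ has a closed walk of positive weight that contains a backward edge, since a positive cycle can be repeated as often as needed. It can be checked by running the Bellman–Ford algorithm on each component.

The *event graph* of an interleaving $\tau$ has as vertices the events and an origin $o$, which serves as the predecessor of each thread's first event. If $e$ is the predecessor of a $b$-event $f$ in its thread, there is a forward edge $e\to f$ of weight $\mathrm{lo}(b)$. If $\mathrm{hi}(b)$ is finite, there is also a backward edge $f\to e$ of weight $-\mathrm{hi}(b)$. Each conflicting pair gives an edge of weight $0$.

Schedules are exactly the integer labellings with $\varphi(o)=0$ in which the label rises by at least the weight along each edge. So $\tau$ has a schedule if and only if its event graph has no positive cycle.

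Suppose that an event graph has a positive cycle, and take a simple one. It contains a backward edge, because all other edges point forward in $\tau$. A forward and a backward edge of the cycle cannot meet at an event, as they would form a cycle of length two and weight $\mathrm{lo}(b)-\mathrm{hi}(b)\le0$. Map an $a$-event to $a^-$ if it meets a backward edge of the cycle, and to $a^+$ otherwise. This gives the required walk in $Z$.

Conversely, take such a walk. Being positive, it does not consist of backward edges alone, so it contains a conflict edge or visits $o$. Split it at all conflict edges and all visits of $o$. Each resulting stretch, read forwards or backwards, is a sequence of consecutive actions of $G$. If the stretch is adjacent to $o$, this sequence starts at the initial location. Extend each sequence to a trace, keeping it as a prefix if it is adjacent to $o$, and give each its own thread.

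We need an interleaving of these threads in which the tail of each conflict edge of the walk precedes its head. Each thread has at most one incoming and one outgoing conflict edge, which link it to its neighbours on the walk. A cycle among these constraints and the thread orders would therefore follow the whole walk, and cross every stretch in thread order. This is impossible if the walk visits $o$. Otherwise it is impossible in the stretch that contains a backward edge. So the interleaving exists, and its event graph has a closed walk of positive weight. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 6.2

For $N\ge2$, run $M$ on $N-1$ cells. Let it accept if it tries to move beyond the last cell, and repeat halting configurations forever. Write the computation as an infinite word $\eta_N=\#c_0\#c_1\#\cdots$, with the state attached to the scanned symbol. Let $\Gamma$ be the alphabet of these words.

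The word $\eta_N$ contains an accepting state if and only if $M$ accepts or visits at least $N$ cells. There is a function $\delta:\Gamma^3\to\Gamma$, independent of $N$ and computable in polynomial time, such that
$$\eta_N[i+N]=\delta\bigl(\eta_N[i-1],\eta_N[i],\eta_N[i+1]\bigr)\qquad(i\ge2).$$

The NFA accepts a word with projection $w\in\Gamma^*$ and with $N$ sync-points if $N\ge2$ and one of the following holds.

1. The word $w$ contains no accepting state, or does not begin with $\#c\#$ for an initial configuration $c$.
2. The word $w$ begins in this way, and the distance between its first two symbols $\#$ is not $N$. Specifically, sync-points occur only after the letters preceding the second $\#$. Either each of these letters is followed by at most one and some by none, or each is followed by at least one and some by more.
3. For some $i\ge2$, there is exactly one sync-point after each of $w_{i+1},\dots,w_{i+N}$, and $w_{i+N}\ne\delta(w_{i-1},w_i,w_{i+1})$.

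Each condition needs polynomially many states, and none requires the automaton to store $N$.

For $N\ge2$, we have $N\notin S(w)$ exactly if $w$ is a prefix of $\eta_N$ that is longer than $N$ and contains an accepting state. Thus $N$ is admitted exactly if $\eta_N$ contains no accepting state. The numbers $0$ and $1$ are never admitted, as required, since $M$ visits at least one cell. By conditions 1 and 2, each $S(w)$ omits at most one $N\ge2$. ∎

### C.2 Proofs of Theorem 6.5 and Corollary 6.6

Membership is Theorem 4.8. For hardness, we are given $r$ in unary and a machine $M$ that visits at most $2^{2^{r-1}}$ cells. Deciding whether $M$ rejects is 2-EXPSPACE-hard. Put $N_j=\kappa_j+2$.

**The probes.** For $j<r$, let $M_j$ compute $\kappa_j$ in unary by $j$ multiplications, on a fixed number of tracks that never hold a number above $\kappa_j$. It visits exactly $\kappa_j+1$ cells and then rejects. Its size is polynomial in $j$. Let $M_r=M$.

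For $j=0,\dots,r$, take the probe of $M_j$, over fresh actions and with final action $e_j$. For $j<r$, it admits exactly the numbers $\ge N_j$. Probe $r$ admits $N_r$ if $M$ rejects, and admits nothing if $M$ accepts.

**The ruler.** Add a branch with the traces $d\,y\,a_0\cdots a_r$, for $y\in\{0,1,\#_0,\dots,\#_{r-1}\}^*$. The conflicts are $(e_j,e_j)$ and $(e_j,a_j)$, for $j=0,\dots,r$. The instrumentation of this branch offers three options, with no sync-points other than those listed.

- **(R1)** Verify that $y$ is not an $r$-block, and pass any number of sync-points before $a_0$.
- **(R2)** Choose $j<r$ and an occurrence of $\#_j$. Pass one sync-point for each atom that contributes to the $j$-load at this occurrence. Pass any number of further sync-points between $a_j$ and $a_{j+1}$.
- **(R3)** Pass one sync-point per letter of $y$, and two more before $a_0$.

All three options need polynomially many locations. For (R1), a word fails to be an $r$-block exactly if it is not a sequence of atoms joined by single separators, or if it has a wrong bit. A wrong bit $j$ lies in a maximal factor without separators of index greater than $j$. It is a $1$ with no $\#_j$ before it in that factor, or a $0$ with no $\#_j$ after it. An NFA can guess such an error.

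For (R2), the two neighbouring $j$-blocks extend to the nearest separators of index at least $j$, or to the ends of $y$. The behaviour of (R2) on words that are not $r$-blocks is irrelevant. Option (R3) ensures that every trace of the branch has a run.

**Claim.** Every ruler trace has a timing in which each $a_j$ has phase at least $N_j$.

If $y$ is not an $r$-block, use (R1). If $y$ is an $r$-block with a $j$-load of at least $\kappa_j+2=N_j$, use (R2). Then $a_0,\dots,a_j$ have phase at least $N_j$, and the remaining actions can be delayed at will. If $y$ is a light $r$-block, use (R3), as $|y|+2\ge N_r$ by Lemma 6.4. This proves the claim.

**If $M$ rejects,** let every thread of probe $j$ execute $e_j$ in phase $N_j$, and time the ruler threads as in the claim. This is a schedule for every interleaving, so the instrumentation is sound.

**If $M$ accepts,** fix a light $r$-block $y$. By Lemma 6.1, there are interleavings that force an $e_j$-event to a phase $\ge N_j$ for each $j<r$, and an $e_r$-event to a phase $\ge|y|+3$. Concatenate them, using distinct threads, and append a thread that executes $d\,y\,a_0\cdots a_r$.

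This last thread cannot use (R1). Under (R2), some $a_j$ with $j<r$ has phase at most $\kappa_j+1<N_j$. Under (R3), $a_r$ has phase $|y|+2$. Each choice violates a conflict, so the instrumentation is unsound. This proves Theorem 6.5.

For Corollary 6.6, let $M$ accept at once, so that the instance is unsound. Consider an interleaving of at most $\kappa_r$ threads. By Lemma 6.2, each thread of probe $r$ excludes at most one of the $\kappa_r+1$ phases $2,\dots,N_r$. So all these threads can execute $e_r$ in a common phase of at most $N_r$. Timing the other threads as in the rejecting case gives a schedule. ∎
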